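\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\w}{\mathbf w}
\newcommand{\set}[1]{\llbracket #1\rrbracket}
\newcommand{\D}{D_{\mathrm{KL}}^{\pi}}
\newcommand{\ov}{\overline v}
\newcommand{\uV}{\underline V}

\title{An exact criterion for minimax duality in the factorization of multivariate Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lai and Choi proved strong duality for the problem of approximating a family $P_1,\ldots,P_n$ of multivariate Markov chains by one tensor product in worst-case KL divergence. We determine how far their theorem extends. We consider
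\[
\min_{Q\in\F(G)}\max_{i} D_f^\pi(P_i\|Q),
\]
where $D_f^\pi$ is any $\pi$-weighted $f$-divergence and $\F(G)$ consists of the transition matrices that factorize along a dynamic Bayesian network $G$. The answer is governed by the width $\kappa(G)$ of a partial order on the blocks, which is $m$ for $m$-fold tensor products. For $\kappa\ge2$, strong duality holds on all networks of width at most $\kappa$ if and only if $f(0)<\infty$ and $u\mapsto u^\kappa(f(u^{-\kappa})-f(0))$ is convex. For power and R\'enyi divergences of order $\alpha$, the threshold $\alpha\ge1-1/\kappa(G)$ is exact on each individual network in which every update reads part of the current state. Below the threshold we find the largest possible multiplicative duality gap for power divergences. Above it, a Blahut--Arimoto iteration reaches a primal--dual gap of $\kappa(G)\ln(n)/t$ in $t$ steps. For example, the theorem of Lai and Choi holds for the squared Hellinger distance with two blocks and fails with three.
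\end{abstract}

\section{Introduction}

A Markov chain on a product space $\X=\X^{(1)}\times\cdots\times\X^{(d)}$ is easier to store and simulate when its coordinates are updated in separate blocks. Lai and Choi \cite{LC} asked how well one such chain can represent a whole family $\mathcal B=\{P_1,\ldots,P_n\}$ of $\pi$-stationary chains. For the class $\F$ of tensor products over a partition $S_1,\ldots,S_m$ of the coordinates, their main result \cite[Theorem 3.2]{LC} is the duality
\begin{equation}\label{eq:LC}
\min_{Q\in\F}\max_{i}\D(P_i\|Q)=\max_{\w\in\mathcal S_n}\min_{Q\in\F}\sum_{i=1}^n w_i\D(P_i\|Q),
\end{equation}
where $\mathcal S_n$ is the probability simplex and the inner minimizer on the right is explicit. The class $\F$ is not convex, and their proof relies on the fact that the logarithm turns products into sums. This paper shows that a much weaker property suffices and identifies that property exactly.

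\paragraph{Related works.}
Over a convex class of approximants, minimax theorems are known for KL divergence \cite{Haussler}, $f$-divergences \cite{GZ} and R\'enyi divergences \cite{vEH,Nak}. Choi and Wolfer \cite{CW} treat $f$-divergences over the convex class of reversible Markov generators. For products, the KL projection of a single chain is studied in \cite{CWW}, and the R\'enyi projection of a single distribution in \cite{TH,LP}. After \cite{LC}, the closest work is that of Lapidoth and Pfister \cite{LP}. They show that the R\'enyi divergence to a product of two distributions is jointly convex in the factors for $\alpha\ge1/2$, and not in general for $\alpha<1/2$. Our sufficiency proof extends their argument. Non-convexity in one parametrization does not imply a duality gap, so our converses need separate constructions.

We use several older ideas. The averaging in Lemma~\ref{lem:blend} combines Dilworth's theorem \cite{Dilworth} with Kuhn's construction of behavior strategies under perfect recall \cite{Kuhn}. Its conclusion is a one-sided relative of the $\alpha$-convexity of \cite{KS}. Lemma~\ref{lem:fan} is a form of Fan's convexlike minimax theorem \cite{Fan}. Our counterexamples use additive secret sharing \cite{BL} and coordination games of the kind that separate independent from correlated play in team games \cite{BCDG}.

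The remaining paragraphs of this section state our results in the order in which they appear.

\paragraph{Problem setup.}
Write $\set m=\{1,\ldots,m\}$ and $\X_j=\X^{(S_j)}$, so that $\X=\X_1\times\cdots\times\X_m$. A \emph{structure} $G$ consists of sets $A_j\subseteq\set m$ and $B_j\subseteq\set{j-1}$ for $j\in\set m$. It defines the class
\[
\F(G):=\Big\{Q;~Q(x,y)=\prod_{j=1}^m q_j(y_j\mid x_{A_j},y_{B_j})\Big\},
\]
where the $q_j$ range over all probability kernels. The class in \eqref{eq:LC} is the \emph{tensor structure} $A_j=\{j\}$, $B_j=\emptyset$. Define a strict partial order on the blocks by
\begin{equation}\label{eq:order}
k\prec j\iff A_k\subseteq A_j\ \text{ and }\ B_k\cup\{k\}\subseteq B_j .
\end{equation}
Thus $k\prec j$ when update $j$ sees all the inputs and the output of update $k$. The \emph{width} $\kappa(G)$ is the largest number of pairwise incomparable blocks. Section~\ref{sec:prelim} gives the remaining definitions.

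\paragraph{The criterion for strong duality.}
Our main result is Theorem~\ref{thm:main} in Section~\ref{sec:minimax}. For $\kappa\ge2$, the analogue of \eqref{eq:LC} for an $f$-divergence holds on all structures of width at most $\kappa$ if and only if
\begin{equation}\tag{$\mathrm C_\kappa$}\label{eq:C}
f(0)<\infty\quad\text{and}\quad u\mapsto u^\kappa\big(f(u^{-\kappa})-f(0)\big)\text{ is convex on }(0,\infty).
\end{equation}
Sufficiency needs no stationarity assumption, and \eqref{eq:LC} is the case of $f(t)=t\ln t$ and the tensor structure. Necessity already holds for pairs of $\pi$-stationary chains on one fixed structure.

\paragraph{A sharp threshold for the two-person game.}
For power and R\'enyi divergences, Section~\ref{sec:game} gives a converse for each structure separately. If all $A_j$ are nonempty, the game of \cite[Section 4]{LC} has an equilibrium in every instance exactly when $\alpha\ge1-1/\kappa(G)$. Below this order, the primal and dual optimal affinities differ by a factor of at most $n^{\kappa(G)(1-\alpha)-1}$, and tensor products attain this factor.

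\paragraph{Algorithm.}
Section~\ref{sec:alg} computes an approximate equilibrium with primal--dual gap $\kappa(G)\ln(n)/t$. In the setting of \eqref{eq:LC} this is $m\ln(n)/t$. The bound in \cite[Theorem 5.2]{LC} is $\sqrt{nB/t}$ for the dual value, with a constant $B$ that depends on $|\X|$ and on the entries of the $P_i$.

\paragraph{Examples.}
Section~\ref{sec:ex} decides duality over tensor products for the standard divergences and every $m\ge2$. For an arbitrary $f$, we do not claim that $(\mathrm C_m)$ is necessary when only tensor products are tested.

\section{Preliminaries}\label{sec:prelim}

\subsection{Divergences between transition matrices}

All state spaces are finite, one-point blocks are allowed, and $\pi$ is a probability mass with full support. Throughout, $f:(0,\infty)\to\mathbb R$ is convex, $f(1)=0$, and $f$ is not affine on any neighborhood of $1$. Put $f(0)=\lim_{t\downarrow0}f(t)$ and $f'(\infty)=\lim_{t\to\infty}f(t)/t$, and use the convention $0\cdot\infty=0$. Let $\phi(p,q)=qf(p/q)$ for $q>0$ and $\phi(p,0)=pf'(\infty)$. The \textbf{$f$-divergence} of probability vectors, and of transition matrices, is
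\[
D_f(p\|q):=\sum_y\phi(p(y),q(y)),\qquad D_f^\pi(P\|Q):=\sum_x\pi(x)D_f\big(P(x,\cdot)\|Q(x,\cdot)\big).
\]
We use the following standard facts \cite[Chapter 7]{PW}. The function $D_f$ is jointly convex and lower semicontinuous. It is nonnegative and vanishes only when $p=q$. It does not increase on passing to marginals, and it is unchanged when a multiple of $t-1$ is added to $f$.

When $f(0)<\infty$, define
\[
g(t):=t\big(f(1/t)-f(0)\big),\qquad g(0):=f'(\infty),\qquad g_\kappa(u):=g(u^\kappa).
\]
Then $g:[0,\infty)\to(-\infty,\infty]$ is convex and continuous. It is nonincreasing, because $g(t)$ is the slope of the chord of $f$ over $[0,1/t]$. Since $\phi(p,q)=qf(0)+pg(q/p)$ for $p>0$,
\begin{equation}\label{eq:g}
D_f^\pi(P\|Q)=f(0)+\sum_{x,y;~P(x,y)>0}\pi(x)P(x,y)\,g\Big(\frac{Q(x,y)}{P(x,y)}\Big).
\end{equation}
Condition \eqref{eq:C} says that $f(0)<\infty$ and $g_\kappa$ is convex.

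For $\alpha\in(0,\infty)\setminus\{1\}$, the \textbf{affinity} of order $\alpha$ is
\[
H_\alpha(P\|Q):=\sum_{x,y;~P(x,y)>0}\pi(x)P(x,y)^\alpha Q(x,y)^{1-\alpha}.
\]
The \textbf{power divergence} is $D^\pi_{f_\alpha}=(H_\alpha-1)/(\alpha-1)$, where $f_\alpha(t)=(t^\alpha-t)/(\alpha-1)$. The \textbf{R\'enyi divergence} is $R^\pi_\alpha=(\ln H_\alpha)/(\alpha-1)$. At $\alpha=1$ both mean $\D$, with $f_1(t)=t\ln t$. For $f_\alpha$ we have $g_\kappa(u)=(u^{\kappa(1-\alpha)}-1)/(\alpha-1)$, or $-\kappa\ln u$ at $\alpha=1$. Hence
\begin{equation}\label{eq:alpha}
f_\alpha\text{ satisfies \eqref{eq:C}}\iff\alpha\ge1-1/\kappa .
\end{equation}

\subsection{Width and averaging of factorizable transition matrices}

We call a set of blocks that is totally ordered by \eqref{eq:order} a \textbf{tower}. Dilworth's theorem \cite{Dilworth} states that a finite partially ordered set of width $\kappa$ is a disjoint union of $\kappa$ totally ordered sets. So $\set m$ splits into $\kappa(G)$ towers.

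The tensor structure has width $m$. So does the sequential sweep $A_j=\{j,\ldots,m\}$, $B_j=\set{j-1}$. For a third example, arrange the blocks in a rooted tree, and let each block read its own old value and the old and new values of all its ancestors. The width is then the number of leaves.

The class $\F(G)$ is compact and contains the matrix $U$ with constant entries $1/|\X|$. The next lemma is our substitute for convexity.

\begin{lemma}[Blending]\label{lem:blend}
Let $\kappa\ge\kappa(G)$ be an integer, $Q^1,\ldots,Q^r\in\F(G)$ and $\nu\in\mathcal S_r$. There is $Q\in\F(G)$, called their $\nu$-blend, such that
\begin{equation}\label{eq:blend}
Q(x,y)^{1/\kappa}\ge\sum_{s=1}^r\nu_s\,Q^s(x,y)^{1/\kappa}\qquad\text{for all }x,y.
\end{equation}
\end{lemma}

\begin{proof}
Write $Q^s=\prod_jq_j^s$ and split $\set m$ into $\kappa$ towers, some possibly empty. For a tower $C=\{j_1\prec\cdots\prec j_h\}$, put
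\[
T_l^s=q^s_{j_1}\cdots q^s_{j_l},\qquad T_l=\sum_s\nu_sT_l^s,\qquad T_0^s=T_0=1.
\]
By \eqref{eq:order}, each $T^s_{l-1}$ is a function of $(x_{A_{j_l}},y_{B_{j_l}})$. Therefore
\[
q_{j_l}:=\frac{T_l}{T_{l-1}}=\sum_s\frac{\nu_sT_{l-1}^s}{T_{l-1}}\,q^s_{j_l}
\]
is an admissible kernel for block $j_l$. Where $T_{l-1}=0$, also $T_l=0$, and we take $q_{j_l}$ uniform. In either case $T_l=T_{l-1}q_{j_l}$, so $\prod_{j\in C}q_j=\sum_s\nu_s\prod_{j\in C}q_j^s$. For $Q=\prod_jq_j$, H\"older's inequality with $\kappa$ factors gives
\[
Q^{1/\kappa}=\prod_C\Big(\sum_s\nu_s\prod_{j\in C}q_j^s\Big)^{1/\kappa}\ge\sum_s\nu_s(Q^s)^{1/\kappa}.\qedhere
\]
\end{proof}

For the tensor structure, blending averages each factor separately. A second kind of averaging will simplify our examples.

\begin{lemma}[Random walks]\label{lem:walk}
Let $\X=\Z_N^m$, let $\pi$ be uniform and let $Q=\otimes_{j}Q_j$. Put $q_j(\xi)=N^{-1}\sum_{z\in\Z_N}Q_j(z,z+\xi)$ and $q=\otimes_jq_j$. For every transition matrix of the form $P(x,y)=p(y-x)$,
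\[
D_f^\pi(P\|Q)\ge D_f(p\|q),
\]
with equality if $Q(x,y)=q(y-x)$.
\end{lemma}

\begin{proof}
The coordinates are independent under $\pi$, so $\sum_x\pi(x)Q(x,x+\xi)=q(\xi)$. Apply convexity of $D_f(p\|\cdot)$.
\end{proof}

\section{The minimax problem for \texorpdfstring{$f$}{f}-divergences}\label{sec:minimax}

Given transition matrices $P_1,\ldots,P_n$, write $L_i(Q)$ for the loss $D_f^\pi(P_i\|Q)$, or for $R_\alpha^\pi(P_i\|Q)$ when so stated. Define
\[
\ov:=\min_{Q\in\F(G)}\max_iL_i(Q),\qquad
\Psi(\w):=\min_{Q\in\F(G)}\sum_iw_iL_i(Q),\qquad
\uV:=\sup_{\w\in\mathcal S_n}\Psi(\w).
\]
The minima exist by lower semicontinuity, $\Psi$ is concave, and $\uV\le\ov$. \textbf{Strong duality} means $\uV=\ov$. An \textbf{equilibrium} is a pair $(Q^*,\w^*)$ with $\max_iL_i(Q^*)=\Psi(\w^*)<\infty$. For such a pair, equality holds throughout
\[
\Psi(\w^*)\le\sum_iw_i^*L_i(Q^*)\le\max_iL_i(Q^*).
\]
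Hence strong duality holds, $Q^*$ minimizes $\sum_iw_i^*L_i$, and $L_i(Q^*)=\ov$ whenever $w_i^*>0$. The last property is complementary slackness.

\begin{lemma}\label{lem:fan}
Suppose that the $L_i$ are finite at matrices with positive entries, and that every blend satisfies
\begin{equation}\label{eq:cvx}
L_i(Q)\le\sum_s\nu_sL_i(Q^s),\qquad i\in\set n.
\end{equation}
Then an equilibrium exists.
\end{lemma}

\begin{proof}
Testing $U$ shows $\ov<\infty$. By \eqref{eq:cvx}, the nonempty set
\[
\{z\in\mathbb R^n;~\text{some }Q\in\F(G)\text{ has }L_i(Q)\le z_i\text{ for all }i\}
\]
is convex. It is disjoint from $(-\infty,\ov)^n$. A separating hyperplane has a nonnegative normal, which we scale to $\w^*\in\mathcal S_n$. Thus $\sum_iw_i^*L_i(Q)\ge\ov$ whenever all losses at $Q$ are finite.

For arbitrary $Q\in\F(G)$, the $(1-\epsilon,\epsilon)$-blend of $Q$ and $U$ has positive entries. Therefore
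\[
\ov\le(1-\epsilon)\sum_iw_i^*L_i(Q)+\epsilon\sum_iw_i^*L_i(U).
\]
Letting $\epsilon\downarrow0$ gives $\Psi(\w^*)\ge\ov$. Take for $Q^*$ any matrix attaining $\ov$.
\end{proof}

To exhibit duality gaps we use the following bound. If $n=2$ and the loss vectors of $Q,Q'\in\F(G)$ are $(a,b)$ and $(b,a)$, then
\begin{equation}\label{eq:swap}
\uV\le(a+b)/2.
\end{equation}
Indeed, for every $\w$ the weighted losses at $Q$ and $Q'$ add up to $a+b$.

The \textbf{star} $G_\kappa^\star$ has blocks $0,1,\ldots,\kappa$, with $A_0=B_0=\emptyset$ and with $A_j=\{0,j\}$, $B_j=\{0\}$ for $j\ge1$. The root $0$ precedes all leaves and the leaves are incomparable, so the width is $\kappa$.

\begin{theorem}[Characterization of strong duality]\label{thm:main}
For every $f$ and every integer $\kappa\ge2$, the following are equivalent.
\begin{enumerate}
\item\label{it:C} The function $f$ satisfies \eqref{eq:C}.
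\item\label{it:all} For every structure $G$ with $\kappa(G)\le\kappa$, every state space, every $\pi$ and all transition matrices $P_1,\ldots,P_n$, an equilibrium exists. In particular,
\[
\min_{Q\in\F(G)}\max_iD_f^\pi(P_i\|Q)=\max_{\w\in\mathcal S_n}\min_{Q\in\F(G)}\sum_{i=1}^nw_iD_f^\pi(P_i\|Q).
\]
\item\label{it:two} On $G_\kappa^\star$, strong duality holds for every state space, every $\pi$ and every pair of $\pi$-stationary transition matrices.
\end{enumerate}
If $f(0)=\infty$, strong duality already fails for a pair of doubly stochastic matrices on $\Z_2^2$ with the tensor structure.
\end{theorem}

\begin{proof}
We first show that item \ref{it:C} implies item \ref{it:all}. The function $g_\kappa$ is nonincreasing and, by continuity, convex on $[0,\infty)$. At each entry where $P_i>0$, \eqref{eq:blend} gives
\[
g(Q/P_i)=g_\kappa\big((Q/P_i)^{1/\kappa}\big)\le g_\kappa\Big(\sum_s\nu_s(Q^s/P_i)^{1/\kappa}\Big)\le\sum_s\nu_s\,g(Q^s/P_i).
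\]
By \eqref{eq:g} this yields \eqref{eq:cvx}, and Lemma~\ref{lem:fan} applies.

Item \ref{it:all} contains item \ref{it:two}. It remains to construct a duality gap when \eqref{eq:C} fails.

\medskip\noindent\emph{Case 1: $f(0)=\infty$.}
Adding a multiple of $t-1$, we may assume $f\ge0$. Then $\phi\ge0$ and $f$ is nonincreasing on $(0,1]$. We use the tensor structure on $\Z_2^2$ with uniform $\pi$. This is $G_\kappa^\star$ with all blocks except two leaves reduced to a point. For small $\delta>0$, put $a=\frac23-\delta$ and $b=\frac13-\delta$. Let $P_i(x,y)=p_i(y-x)$, where
\[
p_1=(a,\delta,\delta,b),\qquad p_2=(b,\delta,\delta,a)
\]
in the order $00,01,10,11$. By Lemma~\ref{lem:walk}, $\ov$ is attained by a random walk whose increment law $q$ is a product. Testing $U$ shows $\ov<\infty$.

Suppose that $\uV=\ov$. Flipping both bits of the increment exchanges the two losses, so \eqref{eq:swap} forces
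\begin{equation}\label{eq:equal}
D_f(p_1\|q)=D_f(p_2\|q)=\ov .
\end{equation}
Let $\eta=1/10$. Fix a positive product law $q^\circ$ with $q^\circ(01)=q^\circ(10)=\eta/4$. Testing it gives, as $\delta\downarrow0$,
\[
\ov\le\tfrac\eta2f(4\delta/\eta)+O(1)\le\tfrac\eta2f(\delta/\eta)+O(1).
\]
If $q(01)\ge\eta$ or $q(10)\ge\eta$, that entry alone gives $\ov\ge\eta f(\delta/\eta)$. Since $f(\delta/\eta)\to\infty$, both entries are below $\eta$ when $\delta$ is small.

Now $q(00)q(11)=q(01)q(10)<\eta^2$. By symmetry we may assume $t:=q(11)<\eta$, and then $s:=q(00)>1-3\eta$. For small $\delta$ we obtain $a/s<1<b/t$. On the other hand, \eqref{eq:equal} says
\[
\frac{\phi(a,s)-\phi(b,s)}{a-b}=\frac{\phi(a,t)-\phi(b,t)}{a-b}.
\]
The left side is the chord slope of $f$ over $[b/s,a/s]\subset(0,1)$. The right side is its chord slope over $[b/t,a/t]\subset(1,\infty)$, or $f'(\infty)$ if $t=0$. Equality makes $f$ affine near $1$, a contradiction. This also proves the last assertion of the theorem.

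\medskip\noindent\emph{Case 2: $f(0)<\infty$ and $g_\kappa$ is not convex.}
By continuity there are $u,v>0$ with
\begin{equation}\label{eq:mid}
g_\kappa\Big(\frac{u+v}2\Big)>\frac{g_\kappa(u)+g_\kappa(v)}2 .
\end{equation}
We let the two chains differ only on one rare move of the root. The frequent moves will determine the root kernel of $Q$, and hence the scale at which $g_\kappa$ is evaluated on the rare move.

Put $c=(u+v)^{-\kappa}$. Fix an integer $K>\max\{c,1\}$ and a positive probability vector $\rho$ on $\set K$ with $\rho(1)=c/K$. Let $\X_0=\{*\}\cup\set K$ and $\X_j=\Z_2$ for $j\in\set\kappa$. For $\epsilon\in[0,1)$, let $r_\epsilon$ give mass $\epsilon$ to $*$ and mass $(1-\epsilon)/K$ to each $k\in\set K$. For $\epsilon>0$, consider the chain on $\X_0$ whose row at $*$ is $\rho$ and whose other rows are $r_\epsilon$. It is irreducible, and its stationary law $\pi_0$ has $\lambda:=\pi_0(*)=\epsilon/(1+\epsilon)$.

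For $\theta\in\Z_2$, define $P_\theta$ as follows. The root moves according to this chain. If its move is $*\to1$, then $\theta$ is added to every leaf. Otherwise the leaves stay fixed. Both matrices preserve the product $\pi$ of $\pi_0$ and the uniform law on the leaves. For a law $r$ on $\X_0$ and $z\in[0,1]$, put
\[
\Gamma(r,z):=f(0)+\sum_{k=2}^K\rho(k)\,g\Big(\frac{r(k)}{\rho(k)}\Big)+\rho(1)\,g\Big(\frac{r(1)z^\kappa}{\rho(1)}\Big).
\]
This function is nonincreasing in $z$, and it is finite and continuous near $(r_0,z)$ for $z>0$. By the choice of $\rho(1)$,
\[
\Gamma(r_0,z)=\Gamma_0+\rho(1)\,g_\kappa\big((u+v)z\big)
\]
for a finite constant $\Gamma_0$.

To bound $\uV$, let $Q_z\in\F(G^\star_\kappa)$ have root kernel $r_\epsilon$. On the move $*\to1$ it flips the leaves independently with probability $1-z$, and on other moves it fixes them. Its rows with $x_0\ne*$ agree with those of $P_0$ and $P_1$. By \eqref{eq:g}, applied row by row, its loss vector is $\lambda\big(\Gamma(r_\epsilon,z),\Gamma(r_\epsilon,1-z)\big)$. Applying \eqref{eq:swap} to $Q_z$ and $Q_{1-z}$ with $z=u/(u+v)$ gives
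\begin{equation}\label{eq:up}
\limsup_{\epsilon\downarrow0}\frac{\uV}{\lambda}\le\Gamma_0+\rho(1)\,\frac{g_\kappa(u)+g_\kappa(v)}2 .
\end{equation}

To bound $\ov$, let $Q$ attain it and let $r$ be its root kernel, which depends on $\epsilon$. Pass to the $y_0$-marginal in the rows with $x_0\ne*$, and compare with $Q_{1/2}$. This gives
\[
(1-\lambda)D_f(r_\epsilon\|r)\le\ov\le\lambda\,\Gamma(r_\epsilon,1/2)\longrightarrow0 .
\]
By lower semicontinuity, every limit point $r'$ of $r$ has $D_f(r_0\|r')=0$. Hence $r\to r_0$.

Let $b_j(\theta)$ be the probability that the $j$-th kernel of $Q$ adds $\theta$ to leaf $j$ on the move $*\to1$, averaged over $x_j\in\Z_2$. Put $z_\theta=\prod_jb_j(\theta)^{1/\kappa}$. We keep only the rows with $x_0=*$. For $y_0=k\ge2$, we use $Q(x,y)\le r(k)$ and monotonicity of $g$. For $y_0=1$, the leaves are independent under $\pi$, so the entry of $Q$ at the move prescribed by $P_\theta$ has average $r(1)z_\theta^\kappa$. Jensen's inequality for $g$ now gives
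\[
L_\theta(Q)\ge\lambda\,\Gamma(r,z_\theta).
\]
By the AM--GM inequality $z_0+z_1\le1$, so $\ov\ge\lambda\,\Gamma(r,1/2)$. Therefore
\begin{equation}\label{eq:low}
\liminf_{\epsilon\downarrow0}\frac{\ov}{\lambda}\ge\Gamma_0+\rho(1)\,g_\kappa\Big(\frac{u+v}2\Big).
\end{equation}
By \eqref{eq:mid}, \eqref{eq:up} and \eqref{eq:low}, $\uV<\ov$ for all small $\epsilon$.
\end{proof}

\begin{corollary}[Structures of unbounded width]\label{cor:all}
Strong duality holds in every instance on every structure if and only if $f(0)<\infty$ and $s\mapsto g(e^s)$ is convex on $\mathbb R$.
\end{corollary}

\begin{proof}
If $g(e^s)$ is convex, then $g_\kappa(u)=g(e^{\kappa\ln u})$ is a convex nonincreasing function of a concave function, hence convex. Conversely, $g(e^s)=\lim_{\kappa\to\infty}g_\kappa(1+s/\kappa)$ is convex if every $g_\kappa$ is. Apply Theorem~\ref{thm:main}.
\end{proof}

KL divergence is the boundary case of Corollary~\ref{cor:all}, since there $g(e^s)=-s$ is affine.

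\begin{remark}[Recovering the KL theorem]\label{rem:KL}
Let $(X,Y)$ have law $\pi(x)\sum_iw_iP_i(x,y)$. Let $\bar q_j$ be a version of the conditional law of $Y_j$ given $(X_{A_j},Y_{B_j})$, and put $Q_\w=\prod_j\bar q_j$. Expanding $\mathbb E\ln(Q_\w/Q)(X,Y)$ as in \cite[Lemma 2.1]{LC} gives
\begin{equation}\label{eq:pyth}
\sum_iw_i\D(P_i\|Q)=\sum_iw_i\D(P_i\|Q_\w)+\sum_j\mathbb E\,D_{\mathrm{KL}}(\bar q_j\|q_j),
\end{equation}
with both kernels evaluated at $(X_{A_j},Y_{B_j})$. So $Q_\w$ attains $\Psi(\w)$. For the tensor structure it is the only minimizer, and it is the tensor product of the keep-$S_j$-in matrices of $\sum_iw_iP_i$. Thus $Q^*=Q_{\w^*}$, which recovers the explicit dual and equilibrium of \cite[Theorems 3.2 and 4.1]{LC}.
\end{remark}

\begin{remark}[Infinite families]
Assume \eqref{eq:C} and $\kappa(G)\le\kappa$. For an arbitrary family $\mathcal B$, the value $\min_Q\sup_{P\in\mathcal B}D_f^\pi(P\|Q)$ equals the supremum of the dual objective over finitely supported weights. This follows from the finite case and the finite intersection property of the compact sets $\{Q\in\F(G);~D_f^\pi(P\|Q)\le c\}$.
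\end{remark}

\begin{remark}[Ergodic counterexamples]
The matrices in Case 1 have positive entries. When $f(0)<\infty$, every counterexample can be perturbed to have positive entries. Indeed, by \eqref{eq:g} and continuity of $g$, $\Psi$ is an infimum over positive $Q$ of functions continuous in $(\w,P_1,\ldots,P_n)$. Hence $\uV$ is upper semicontinuous in the $P_i$, while $\ov$ is lower semicontinuous. A gap therefore persists for the $\pi$-stationary matrices $(1-\delta)P_i(x,y)+\delta\pi(y)$ when $\delta$ is small.
\end{remark}

\section{The game for power and R\'enyi divergences}\label{sec:game}

In the game of \cite{LC}, Nature draws $P_i$ according to weights $\w$, and the probabilist chooses one $Q$ and pays $L_i(Q)$. Its Nash equilibria are the equilibria defined in Section~\ref{sec:minimax}. Power and R\'enyi payoffs give different games, because the logarithm does not commute with Nature's averaging. We show that both games have the same threshold.

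\begin{lemma}\label{lem:exp}
Let $\kappa=\kappa(G)$, let $\alpha>0$ satisfy $\alpha\ge1-1/\kappa$, and let $L_i=R_\alpha^\pi(P_i\|\cdot)$. Every blend satisfies
\[
e^{-L_i(Q)/\kappa}\ge\sum_s\nu_s\,e^{-L_i(Q^s)/\kappa},
\]
and therefore satisfies \eqref{eq:cvx}.
\end{lemma}

\begin{proof}
The number $e^{-L_i(Q)/\kappa}$ is the power mean of order $\kappa(1-\alpha)\le1$ of the entries $(Q/P_i)^{1/\kappa}$, with weights $\pi(x)P_i(x,y)$. At $\alpha=1$ it is the geometric mean. These means are concave and nondecreasing on the nonnegative orthant, so \eqref{eq:blend} gives the first claim. The second follows from concavity of the logarithm.
\end{proof}

\begin{theorem}[Exact threshold for a Nash equilibrium]\label{thm:threshold}
Let $G$ have width $\kappa$, let $\alpha>0$, and let the payoff be $D^\pi_{f_\alpha}$ or $R_\alpha^\pi$.
\begin{enumerate}
\item\label{it:above} If $\alpha\ge1-1/\kappa$, an equilibrium exists for every state space, every $\pi$ and every finite family.
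\item\label{it:below} If $\alpha<1-1/\kappa$ and all $A_j$ are nonempty, then $\uV<\ov$ for some pair of doubly stochastic matrices with $\X_j=\Z_3^\kappa$ and uniform $\pi$.
\end{enumerate}
\end{theorem}

\begin{proof}
For R\'enyi payoffs, item \ref{it:above} follows from Lemmas~\ref{lem:exp} and~\ref{lem:fan}. For power payoffs it follows from \eqref{eq:alpha} and the first part of the proof of Theorem~\ref{thm:main}, which is also valid for $\kappa=1$. We prove item \ref{it:below} in four steps.

\medskip\noindent\emph{Step 1: three auxiliary chains.}
Fix a set $J$ of $\kappa$ pairwise incomparable blocks. Let $\X_k=\Z_3^J$, so that each block has one register $x_{k,a}$ for each $a\in J$. Put $N=3^\kappa$. For $a\in J$ and $\theta\in\Z_3$, define
\[
\ell_a(x,y):=y_{a,a}+\sum_{k\in A_a}x_{k,a}+\sum_{k\in B_a}y_{k,a},\qquad
E_\theta:=\{(x,y);~\ell_a(x,y)=\theta\text{ for all }a\in J\}.
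\]
Let $p_a^\theta=(3/N)\mathbf 1\{\ell_a=\theta\}$ for $a\in J$, and let $p_j^\theta=1/N$ for $j\notin J$. These are admissible kernels, so
\[
M_\theta:=\prod_jp_j^\theta=\frac{N}{|\X|}\mathbf 1_{E_\theta}\in\F(G).
\]
For fixed $y$, the $\kappa$ equations defining $E_\theta$ involve disjoint nonempty sets of registers of $x$. They have $|\X|/N$ solutions, so $M_\theta$ is doubly stochastic.

For $Q=\prod_jq_j\in\F(G)$ and $s>0$, put
\[
h_\theta(s):=\sum_{(x,y)\in E_\theta}\pi(x)M_\theta(x,y)\Big(\frac{Q(x,y)}{M_\theta(x,y)}\Big)^s,\qquad
\Lambda(s):=\sum_{\theta\in\Z_3}h_\theta(s).
\]
The sets $E_\theta$ are disjoint, so $\Lambda(1)\le1$.

\medskip\noindent\emph{Step 2: $\Lambda(1/\kappa)\le1$.}
Split the blocks into $\kappa$ towers. Each contains exactly one $a\in J$, and we call it $C_a$. Consider the probability law
\[
\mathbb P_{a,\theta}(x,y):=\pi(x)\prod_{j\in C_a}q_j\prod_{j\notin C_a}p_j^\theta .
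\]
On $E_\theta$, the ratio $Q/M_\theta$ is the product over $a\in J$ of $\prod_{j\in C_a}q_j/p_j^\theta$. The AM--GM inequality gives
\begin{equation}\label{eq:hybrid}
h_\theta(1/\kappa)\le\frac1\kappa\sum_{a\in J}\mathbb P_{a,\theta}(E_\theta)\le\frac1\kappa\sum_{a\in J}\mathbb P_{a,\theta}(\ell_a=\theta).
\end{equation}

We claim that the law of $W=(x_{A_a},y_{B_a},y_a)$ under $\mathbb P_{a,\theta}$ does not depend on $\theta$. Sum out $y_m,\ldots,y_{a+1}$ in this order. The mass function of $(x,y_1,\ldots,y_a)$ is then a constant independent of $\theta$ times
\begin{equation}\label{eq:mass}
\prod_{j\in C_a;~j\le a}q_j\ \prod_{b\in J;~b<a}\mathbf 1\{\ell_b=\theta\}.
\end{equation}
The first product is a function of $W$, because $j\in C_a$ and $j<a$ imply $j\prec a$. For each $b$ in the second product, we have $b\not\prec a$. So $\ell_b$ contains a register outside $W$: either $x_{k,b}$ with $k\in A_b\setminus A_a$, or $y_{k,b}$ with $k\in(B_b\cup\{b\})\setminus B_a$. Choose one such register for each $b$. It occurs in no other form $\ell_{b'}$. Adding $\theta'-\theta$ to the chosen registers is a bijection that fixes $W$ and carries \eqref{eq:mass} for $\theta$ to \eqref{eq:mass} for $\theta'$. This proves the claim.

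Since $\ell_a$ is a function of $W$, we get $\sum_\theta\mathbb P_{a,\theta}(\ell_a=\theta)=1$. Summing \eqref{eq:hybrid} over $\theta$ completes this step.

\medskip\noindent\emph{Step 3: a parity obstruction.}
Put $\gamma=1-\alpha\in(1/\kappa,1)$ and write $h_\theta=h_\theta(\gamma)=H_\alpha(M_\theta\|Q)$. The function $\Lambda$ is convex, so $h_0+h_1\le\Lambda(\gamma)\le1$. It is strictly convex unless all ratios $Q/M_\theta$ on the sets $E_\theta$ belong to $\{0,1\}$. Thus $h_0+h_1=1$ forces all these ratios into $\{0,1\}$. In that case $h_0$ is an integer multiple of $N/|\X|^2$, which is a negative power of $3$. Consequently $(h_0,h_1)\neq(\frac12,\frac12)$ for every $Q\in\F(G)$. By compactness,
\[
\delta:=\min_{Q\in\F(G)}\big\{(1-h_0-h_1)+|h_0-h_1|\big\}>0 .
\]

\medskip\noindent\emph{Step 4: the gap.}
For $t\in(\frac12,1)$, let $P_1=tM_0+(1-t)M_1$ and $P_2=(1-t)M_0+tM_1$. Define $\sigma>\tau>0$ by $\sigma+\tau=t^\alpha$ and $\sigma-\tau=(1-t)^\alpha$. Choose $t$ so close to $\frac12$ that $\tau<\sigma\delta$. Since $E_0$ and $E_1$ are disjoint, every $Q\in\F(G)$ satisfies
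\[
\min_{i=1,2}H_\alpha(P_i\|Q)=\sigma(h_0+h_1)-\tau|h_0-h_1|\le\sigma-\tau\delta .
\]
The choices $Q=M_0$ and $Q=M_1$ give the affinity vectors $(\sigma+\tau,\sigma-\tau)$ and $(\sigma-\tau,\sigma+\tau)$. For power payoffs, \eqref{eq:swap} yields
\[
\gamma\uV\le1-\sigma<1-\sigma+\tau\delta\le\gamma\ov .
\]
For R\'enyi payoffs, we have $\sqrt{\sigma^2-\tau^2}\ge\sigma-\tau^2/\sigma>\sigma-\tau\delta$, and \eqref{eq:swap} yields
\[
\gamma\uV\le-\ln\sqrt{\sigma^2-\tau^2}<-\ln(\sigma-\tau\delta)\le\gamma\ov .\qedhere
\]
\end{proof}

We next measure the gap below the threshold. The extremal example is the \textbf{shift family}: the $n$ deterministic chains $P_\theta:x\mapsto x+(\theta,\ldots,\theta)$ on $\Z_n^m$, indexed by $\theta\in\Z_n$, with uniform $\pi$.

\begin{lemma}\label{lem:shift}
Suppose that $f(0)$ and $g(0)$ are finite. For the shift family and the tensor structure,
\[
\ov=f(0)+g(n^{-m}),\qquad\uV\le f(0)+g(0)-\frac{g(0)-g(1)}n .
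\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:walk} we may restrict to product increment laws, for which $L_\theta=f(0)+g(\prod_jq_j(\theta))$. The AM--GM inequality gives $\sum_\theta\prod_jq_j(\theta)^{1/m}\le1$, so one of the products is at most $n^{-m}$. Uniform laws make all of them equal to $n^{-m}$. This gives $\ov$. For the second bound, answer $\w$ by $Q=P_\theta$ with $w_\theta\ge1/n$.
\end{proof}

\begin{theorem}[Sharp duality gap]\label{thm:gap}
Let $\alpha\in(0,1)$ and $\beta:=\kappa(G)(1-\alpha)>1$. For the power divergence and any $n$ transition matrices,
\[
1\le\frac{1-(1-\alpha)\uV}{1-(1-\alpha)\ov}\le n^{\beta-1}.
\]
For the tensor structure, the upper bound is attained for every $n$, $m$ and $\alpha<1-1/m$.
\end{theorem}

\begin{proof}
The lower bound is $\uV\le\ov$. Let $\mathbf H(Q)=(H_\alpha(P_i\|Q))_{i\in\set n}$, and let $\mathcal K$ be the compact set of these vectors as $Q$ ranges over $\F(G)$. The denominator is $\max_{z\in\mathcal K}\min_iz_i>0$. The numerator is $h:=\min_\w\max_{z\in\mathcal K}\langle\w,z\rangle$.

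The bilinear minimax theorem on $\mathcal S_n\times\operatorname{conv}\mathcal K$ gives a saddle point $(\w,z)$ with $\min_iz_i=\langle\w,z\rangle=h$. The hyperplane $\langle\w,\cdot\rangle=h$ supports $\mathcal K$, so $z$ is a convex combination of points of $\mathcal K$ in this hyperplane. By Carath\'eodory's theorem in dimension $n-1$, we can write $z=\sum_{s=1}^n\mu_s\mathbf H(Q^s)$ with $\mu\in\mathcal S_n$.

Put $Z=\sum_s\mu_s^{1/\beta}\le n^{1-1/\beta}$ and $\nu_s=\mu_s^{1/\beta}/Z$. With $\kappa=\kappa(G)$, the $\nu$-blend $Q$ satisfies, entry by entry,
\[
Q^{1-\alpha}\ge\Big(\sum_s\nu_s(Q^s)^{1/\kappa}\Big)^\beta\ge\sum_s\nu_s^\beta(Q^s)^{1-\alpha}\ge n^{1-\beta}\sum_s\mu_s(Q^s)^{1-\alpha}.
\]
Hence $H_\alpha(P_i\|Q)\ge n^{1-\beta}h$ for all $i$, which proves the upper bound. For the shift family, Lemma~\ref{lem:shift} shows that the denominator is $n^{-\beta}$ and the numerator is at least $1/n$.
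\end{proof}

\section{A Blahut--Arimoto algorithm}\label{sec:alg}

The width also supplies a stepsize for the iteration of Arimoto \cite{Arimoto} and Blahut \cite{Blahut}. Without a factorization constraint, the rate $\ln(n)/t$ is due to \cite{Arimoto} for KL divergence, and to Chu, Tseng and Li \cite{CTL} for R\'enyi orders in $(1/2,1)$. In this section $\kappa=\kappa(G)$ and $L_i=R_\alpha^\pi(P_i\|\cdot)$, where $\alpha>0$ and $\alpha\ge1-1/\kappa$.

\SetKwInput{Input}{Input}
\SetKwInput{Output}{Output}
\begin{algorithm}[H]
\caption{Multiplicative updates with stepsize $1/\kappa$}\label{alg}
\Input{$P_1,\ldots,P_n$, $\pi$, $G$, $\alpha$ and an iteration count $t$.}
\Output{$\w^{(t)}$ and the equal-weight blend $\widehat Q$ of $Q^{(0)},\ldots,Q^{(t-1)}$.}
$\w^{(0)}\gets(1/n,\ldots,1/n)$\;
\For{$s=0,\ldots,t-1$}{
Choose $Q^{(s)}\in\argmin_{Q\in\F(G)}\sum_iw_i^{(s)}L_i(Q)$\;
$w_i^{(s+1)}\gets w_i^{(s)}e^{L_i(Q^{(s)})/\kappa}/Z_s$ for $i\in\set n$, where $Z_s$ normalizes the sum to $1$\;
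}
\end{algorithm}

For KL divergence the minimization is explicit by Remark~\ref{rem:KL}. For other orders, the following bound counts exact calls to this subproblem.

\begin{theorem}[Primal--dual gap of Algorithm~\ref{alg}]\label{thm:alg}
The values $\Psi(\w^{(s)})$ are nondecreasing, and
\[
\Psi(\w^{(t)})\le\ov\le\max_iL_i(\widehat Q)\le\Psi(\w^{(t)})+\frac{\kappa\ln n}{t}.
\]
\end{theorem}

\begin{proof}
By induction, all weights are positive and all $L_i(Q^{(s)})$ are finite. Fix $Q\in\F(G)$ and compare $Q^{(s)}$ with the $(1-\epsilon,\epsilon)$-blend of $Q^{(s)}$ and $Q$. Optimality and Lemma~\ref{lem:exp} give
\[
\sum_iw_i^{(s)}\ln\Big(1-\epsilon+\epsilon\,e^{(L_i(Q^{(s)})-L_i(Q))/\kappa}\Big)\le0 .
\]
Dividing by $\epsilon$ and letting $\epsilon\downarrow0$, we obtain
\[
Z_s\sum_iw_i^{(s+1)}e^{-L_i(Q)/\kappa}\le1 .
\]
As $Q$ is arbitrary, Jensen's inequality gives $\kappa\ln Z_s\le\Psi(\w^{(s+1)})$. Applied to the definition of $Z_s$, it also gives $\Psi(\w^{(s)})\le\kappa\ln Z_s$. This proves monotonicity.

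Finally, $1\ge w_i^{(t)}=n^{-1}\prod_{s<t}\big(e^{L_i(Q^{(s)})/\kappa}/Z_s\big)$. Together with \eqref{eq:cvx}, this yields
\[
L_i(\widehat Q)\le\frac1t\sum_{s<t}L_i(Q^{(s)})\le\frac{\kappa\ln n}t+\frac1t\sum_{s<t}\kappa\ln Z_s\le\frac{\kappa\ln n}t+\Psi(\w^{(t)}).\qedhere
\]
\end{proof}

\begin{remark}
For KL divergence and the tensor structure, \eqref{eq:pyth} at $\w^*$ turns Theorem~\ref{thm:alg} into $\D(Q^*\|\widehat Q)\le m\ln(n)/t$. No lower bound on the entries of the $P_i$ is needed. The constant $B$ of \cite[Theorem 5.1]{LC} can be infinite, for instance when $\mathcal B=\{I,U\}$.
\end{remark}

\section{Examples}\label{sec:ex}

We return to the setting of \cite{LC}: tensor products with $m\ge2$ blocks and finite $\pi$-stationary families. Table~\ref{tab} records when strong duality holds in every instance.

\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Divergence & Strong duality holds in every instance\\
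\midrule
KL, Pearson $\chi^2$, power or R\'enyi with $\alpha\ge1$ & for all $m$\\
Power or R\'enyi with $0<\alpha<1$ & exactly when $m\le1/(1-\alpha)$\\
Squared Hellinger & exactly when $m=2$\\
Total variation, Jensen--Shannon, Le Cam & for no $m\ge2$\\
Reverse KL, Neyman $\chi^2$, Jeffreys & for no $m\ge2$\\
\bottomrule
\end{tabular}
\caption{Duality over $m$-fold tensor products, $m\ge2$.}\label{tab}
\end{table}

The first three rows follow from Theorem~\ref{thm:threshold}. The divergences in the last row have $f(0)=\infty$, so Theorem~\ref{thm:main} applies. Those in the fourth row are generated by
\[
\tfrac12|t-1|,\qquad t\ln\frac{2t}{1+t}+\ln\frac2{1+t},\qquad\frac{(t-1)^2}{t+1}.
\]
Each has $f(0)<\infty$, $g(1)<g(0)<\infty$, and $g(0)-g(t)=O(t\ln(1/t))$ as $t\downarrow0$. Lemma~\ref{lem:shift} then gives
\[
\ov-\uV\ge\frac{g(0)-g(1)}n-O(n^{-m}\ln n)>0
\]
for all large $n$.

For a small explicit example, take the identity and the global spin flip on $\{0,1\}^m$, with uniform $\pi$ and the squared Hellinger distance $D^\pi_{f_{1/2}}$. For $m=2$, Lemma~\ref{lem:shift} and Theorem~\ref{thm:threshold} give $\ov=\uV=1$. For $m=3$, Lemma~\ref{lem:shift} and Theorem~\ref{thm:gap} give $\uV=1$ and $\ov=2-1/\sqrt2$.

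\end{document}
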